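# Stochastic Rounding for Stable Adam Training: Loss Spikes Grow Linearly with Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training is usually analyzed as exact training plus an error term. Yet Ozkara, Yu and Park found that Adam with stochastically rounded weights tolerates higher learning rates than mixed precision training, and they conjectured that rounding noise is the reason. We prove such a stabilizing effect for full-batch Adam near a nondegenerate local minimizer, in any dimension, and determine its size. Let α be the learning rate, β₂ the second-moment parameter, and α2⁻ᵇ the resolution of the weights. Under stochastic rounding (SR), the highest excess loss along the run is Θ(α²b) for all b between a polylogarithmic threshold and a constant times 1/(1−β₂). The average loss does not depend on b to leading order. In exact arithmetic the highest loss is Ω(α²/(1−β₂)), and nearest rounding can be equally bad at low precision. Thus SR admits learning rates that are larger by a factor (1−β₂)^(−1/2), up to logarithms. The upper bound holds for every Hessian when SR uses a triangular dither, and for a class of Hessians with the usual dither.

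## 1 Introduction

Loss spikes limit the learning rate at which Adam (Kingma and Ba, 2015) can be run, and low precision is commonly suspected of making them worse. Ozkara et al. (2025) reported the opposite. For three of their five model sizes, BF16 weights updated with stochastic rounding converged at a learning rate where mixed precision training did not. They conjectured that rounding noise causes this robustness, and supported the conjecture with a correlation computation in a Bernoulli model.

Existing convergence bounds for SR cannot explain the observation. They add a nonnegative rounding term to the bound for exact Adam, so they are best when nothing is rounded. They also control averages over time, which hardly register a short spike. An explanation needs two statements of a different kind: an upper bound on every iterate of the rounded algorithm, and a larger lower bound for the exact one.

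In this work, we prove both. Write $\gamma=1-\beta_2$ and $b=\log_2(\alpha/\Delta)$, where $\Delta$ is the resolution of the weights. So $b$ counts the stored bits below the scale of the learning rate.

| Weight update | Highest excess loss | Starting states |
|---|---|---|
| Stochastic rounding, $b$ bits | $\Theta(\alpha^2b)$ | all stable starts |
| Nearest rounding, the same $b$ bits | $\Omega(\alpha^2/\gamma)$ | starts stalled next to the minimizer |
| Exact arithmetic | $\Omega(\alpha^2/\gamma)$ | almost all stable starts |

*Table 1: Summary of the results. The hypotheses are in Section 4.*

Our contributions are the following.

- We bound the loss of Adam with SR at every iteration of a long run. The bound is linear in $b$ and logarithmic in the length of the run. It allows momentum, non-quadratic losses and any number of simultaneously unstable directions.
- We prove a matching lower bound for every rounding rule. Hence SR minimizes the height of spikes up to a constant, and spikes grow in proportion to the number of bits.
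- We show that nearest rounding (NR) does not share this property. We also give a loss and a range of learning rates on which SR trains while exact Adam fails permanently.

**Outline.** Section 2 defines the rounding rules and describes the mechanism. Section 3 fixes the optimizer, and Section 4 states the results. The proofs are in the appendices.

### 1.1 Related works

**Stochastic rounding.** SR was brought to deep learning by Gupta et al. (2015). The analyses of Li et al. (2017), Ozkara et al. (2025) and Nikdan et al. (2026) treat rounding error as a cost. Low precision in the logits can itself cause spikes (Liu et al., 2026; Chen et al., 2026). That effect concerns the computation of the loss, whereas ours concerns the storage of the weights.

**Instability of Adam.** Cohen et al. (2022) identified Adam's stability threshold. Molybog et al. (2023) linked spikes to temporal correlation of gradients, and Bai et al. (2025) traced them to the decay of the second moment past the threshold. Fong and Yang (2026) prove a restoring effect toward the threshold in a rank-one model. Loh et al. (2026) give a trapping region for RMSProp on quadratics. The central flow model of Cohen et al. (2025) predicts the minimum-trace preconditioner that appears in our proof.

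**Delayed bifurcation.** It is classical that noise shortens the delay of a slowly swept bifurcation (Stocks et al., 1989; Berglund and Gentz, 2002). Closest to our work, Regis and Chewi (2026) observe that floating-point error sets a floor on the oscillation of gradient descent, and that this floor determines when self-stabilization begins. We use the same mechanism. To our knowledge, two-sided bounds on Adam's spikes in terms of precision have not appeared before.

## 2 Motivation and Background

### 2.1 Rounding rules

Weights lie on the grid $\Delta\mathbb Z^d$, which is the local form of a floating-point format. Coordinates are rounded independently.

- $Q_{NR}$ returns the nearest grid point.
- $Q_{SR}$ returns one of the two neighbouring grid points, with the probabilities that make it unbiased.
- $Q_{TR}(x)=Q_{SR}(x+\Delta U)$, with $U$ uniform on $[-\frac12,\frac12]$. This is SR with a triangular dither (Wannamaker et al., 2000).

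The last rule is also unbiased and stores nothing extra. Its error is at most $3\Delta/2$ and has variance at least $\Delta^2/12$ for every input. The variance of $Q_{SR}$ vanishes at grid points.

### 2.2 Effect of precision on a spike

Let $H$ be the Hessian at a minimizer and $v_t$ Adam's second moment. Put

$$\bar\alpha=\frac{1-\beta_1}{2(1+\beta_1)}\,\alpha,\qquad r_t=\bar\alpha\,\lambda_{\max}\big(\operatorname{diag}(v_t)^{-1/2}H\big)-1 .$$

With $v_t$ frozen, the linearized iteration is asymptotically stable exactly when $r_t<0$. While it is stable, gradients are small, so $v_t$ decays and $r_t$ rises through zero.

**Example (heuristic).** Let $d=1$, and let $I$ be the excess loss in units of $\bar\alpha^2H/2$. Near the threshold,

$$\dot I\approx 2k\,rI,\qquad \dot r\approx\tfrac\gamma2(1-I),\qquad k=\tfrac{2(1+\beta_1)}{1-\beta_1}.$$

The same oscillator appears in Damian et al. (2023). It conserves $I-\log I+2kr^2/\gamma$. When $r$ crosses zero, rounding noise holds $I$ near $2^{-2b}$, so $I$ next peaks near $2b\log2$. With more bits, the instability starts from a smaller seed. Then $v_t$ decays for longer before it reacts, and the spike is higher.

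The proofs do not use this calculation.

## 3 Adam Optimizer with Rounded Weights

Fix $\beta_1\in(0,1)$. From a state $(x_0,m_0,v_0)$, with $g_t=\nabla F(x_t)$, the iteration is

$$x_{t+1}=Q\Big(x_t-\alpha\frac{m_t}{\sqrt{v_t}}\Big),\quad m_{t+1}=\beta_1m_t+(1-\beta_1)g_{t+1},\quad v_{t+1}=\beta_2v_t+\gamma g_{t+1}^2. \tag{1}$$

Operations on vectors are coordinatewise. As in the analysis of Ozkara et al. (2025), only the weights are rounded. We omit weight decay, the constant in the denominator and the bias corrections. Exact arithmetic means $Q(x)=x$ and $b=\infty$.

## 4 Theoretical Analysis

**Assumptions.**

(i) $F$ has an $M$-Lipschitz Hessian, $\nabla F(x^*)=0$, and $H=\nabla^2F(x^*)\succ0$. We write $F^*=F(x^*)$. Convexity is not assumed.

(ii) $\gamma\le c$ and $M\alpha\le c\sqrt\gamma$. For quadratics this does not restrict $\alpha$.

(iii) The start is *stable*: $(x_0-x^*,m_0,\sqrt{v_0})/\alpha$ lies in a fixed compact set $\mathcal K\subset\mathbb R^{2d}\times(0,\infty)^d$ on which $r_0<0$.

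Assumption (iii) describes a run whose weights have converged before its second moment has decayed. Some statements also require that the minimizer is not aligned with the grid:

$$\operatorname{dist}\big(x^*,\tfrac\Delta2\mathbb Z^d\big)\ge c_0\Delta. \tag{G}$$

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They depend on $d,H,\beta_1,\mathcal K$ and $c_0$, and not on $\alpha,\Delta,\gamma,M$ or the length of the run.

### 4.1 Stability of Adam with SR

Call $H$ *balanced* if the graph of its nonzero entries is connected and there are signs $s_i$ with $s_is_jH_{ij}\ge0$ for all $i,j$. This covers $d=1$, irreducible tridiagonal matrices, and matrices with positive entries. Let

$$\mathrm{SDP}(H)=\min\{\operatorname{tr}P:\ P\text{ diagonal},\ P\succeq H\}.$$

**Theorem 1 (SR bounds every spike).** *Suppose that one of the following holds.*

- *(T) $Q=Q_{TR}$.*
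- *(S) $Q=Q_{SR}$, $H$ is balanced, and (G) holds.*

*Let $b\ge\frac12\log_2(1/\gamma)$, $T\ge1/\gamma$ and $p\in(0,1)$. Put $B_0=b+\log(1/\gamma)\log(T/p)$ and assume $\gamma B_0\le c$. With probability at least $1-p$,*

$$\max_{t\le T}F(x_t)-F^*\le C\alpha^2B_0,\qquad \max_{t\le T}r_t\le C\sqrt{\gamma B_0},$$

*and*

$$\frac1T\sum_{t=1}^T\big(F(x_t)-F^*\big)=\frac{\bar\alpha^2}{2}\Big(\mathrm{SDP}(H)+O\big((\gamma B_0)^{1/8}+(\gamma T)^{-1}\big)\Big).$$

The leading term of the average does not involve $b$. In this range, therefore, lower precision reduces spikes at no cost in average loss.

The main difficulty is that, in several dimensions, the instability is not driven by an external sweep. Other directions keep oscillating with amplitude far above $\Delta$, and they act on the unstable direction through $v_t$. This feedback could in principle cancel the much smaller rounding noise. We exclude this by comparing two independent continuations of the same run. In case (S) we must also show that the noise does not vanish. This follows because $x_t+x_{t+1}$ lies on the grid while $2x^*$ does not.

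### 4.2 Spikes of Adam in high precision

**Theorem 2 (Precision forces a spike).**

*(a) Assume (G) and $C\log(1/\gamma)\le b<\infty$. Let the rounding be any rule, even an adversarial one, that returns grid points with error at most $2\Delta$ per coordinate. Then for some $t\le C(1/\gamma+b)$,*

$$F(x_t)-F^*\ge c\,\alpha^2\min\{b,1/\gamma\}.$$

*(b) In exact arithmetic, $\sup_tF(x_t)-F^*\ge c\,\alpha^2/\gamma$ for Lebesgue-almost every stable start.*

Combining part (a) with Theorem 1 at $p=1/T$ gives our main conclusion.

**Corollary 1 (Spike height is linear in the number of bits).** *Assume (G), and either (T) or (S). If $T\ge C/\gamma$ and $\log(1/\gamma)\log T\le b\le c/\gamma$, then with probability at least $1-1/T$,*

$$c\,\alpha^2b\ \le\ \max_{t\le T}F(x_t)-F^*\ \le\ C\alpha^2b .$$

### 4.3 Spikes of Adam with NR

A coarse grid alone does not give this protection.

**Theorem 3.** *There is a constant $c_1\in(0,\frac14]$ with the following property. Let $Q=Q_{NR}$ and $C\log(1/\gamma)\le b<\infty$. Suppose that $x_0$ is a grid point with $c_1\Delta/2\le|x_0-x^*|\le c_1\Delta$, and that $m_0=\nabla F(x_0)$. Then $F(x_t)-F^*\ge c\,\alpha^2/\gamma$ for some $t\le C(1/\gamma+b)$.*

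Here (G) holds with $c_0=c_1/2$, so Theorem 1 applies to the same grid and the same start. NR keeps the weights frozen until $r_t$ is far above zero, while SR reveals the instability early.

### 4.4 Robustness to high learning rates

If the loss must stay within $D$ of $F^*$, Corollary 1 says that the largest admissible learning rate has order $\sqrt{D/b}$. A spike that leaves the basin can end the training, as the next example shows.

**Corollary 2.** *Let $F(x)=\min\{\frac12(x-x^*)^\top H(x-x^*),\,D\}$, with gradient zero on the plateau $\{F=D\}$. Let $T\ge1/\gamma$ and*

$$C\sqrt{D\gamma}\ \le\ \alpha\ \le\ c\sqrt{\frac{D}{\log(1/\gamma)\log T}} .$$

*From almost every stable start, exact Adam reaches the plateau and stays there forever. Under (T) or (S) with $b=\lceil\log_2(1/\gamma)\rceil$, with probability at least $1-1/T$, Adam stays in the basin for $T$ steps and has average loss $O(\alpha^2)$.*

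**Remark.** This proves a local, full-batch form of the robustness conjectured by Ozkara et al. (2025). Their proposed explanation was decorrelation of the gradients. In our setting the noise helps by seeding the unstable direction. We compare SR with exact arithmetic and with NR in the update step, which is how their analysis models mixed precision. We do not treat a master copy whose gradient is evaluated at rounded weights.

## 5 Conclusion

Near a nondegenerate minimizer, the height of Adam's loss spikes under SR is proportional to the number of bits kept below the learning rate. No rounding rule does better, and both exact arithmetic and NR can do much worse. The precision of the weights is thus a stability parameter, and lowering it can be beneficial.

The results concern small $1-\beta_2$, and the constants depend on the dimension and the Hessian, so they give no numerical prediction for a language model. Minibatch noise may also seed the instability, so we expect the effect to matter most at large batch sizes. It remains open whether Theorem 1 holds for $Q_{SR}$ with an arbitrary Hessian, and what happens for $b<\frac12\log_2(1/\gamma)$.

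## References

Z. Bai, Z. Zhou, J. Zhao, et al. (2025). Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805.

N. Berglund and B. Gentz (2002). Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probab. Theory Relat. Fields* 122.

Z. Chen, A. Somasundaram, S. Li, et al. (2026). The role of quantization in loss spikes. arXiv:2610.38277.

J. Cohen, B. Ghorbani, S. Krishnan, et al. (2022). Adaptive gradient methods at the edge of stability. arXiv:2207.14484.

J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee (2025). Understanding optimization in deep learning with central flows. *ICLR*.

A. Damian, E. Nichani and J. D. Lee (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*.

Y. Fong and H. Yang (2026). Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638.

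S. Gupta, A. Agrawal, K. Gopalakrishnan and P. Narayanan (2015). Deep learning with limited numerical precision. *ICML*.

C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan (2017). How to escape saddle points efficiently. *ICML*.

D. Kingma and J. Ba (2015). Adam: a method for stochastic optimization. *ICLR*.

H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein (2017). Training quantized nets: a deeper understanding. *NeurIPS*.

H. Liu, J. Cao, Y. Li and Z. Zhou (2026). Grokking or glitching? How low-precision drives slingshot loss spikes. arXiv:2605.06152.

K. Loh, J. D. Mireles James, Z. Xu and M. Tao (2026). The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078.

I. Molybog et al. (2023). A theory on Adam instability in large-scale machine learning. arXiv:2304.09871.

M. Nikdan, A. Zandieh, D. Alistarh and V. Mirrokni (2026). ECO: quantized training without full-precision master weights. arXiv:2601.22101.

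K. Ozkara, T. Yu and Y. Park (2025). Stochastic rounding for LLM training: theory and practice. *AISTATS*. arXiv:2502.20566.

E. Regis and S. Chewi (2026). Unifying central flow, rod flow, and the edge coupling. arXiv:2611.08358.

N. G. Stocks, R. Mannella and P. V. E. McClintock (1989). *Phys. Rev. A* 40, 5361.

R. Wannamaker, S. Lipshitz, J. Vanderkooy and J. Wright (2000). A theory of nonsubtractive dither. *IEEE Trans. Signal Process.* 48.

# Appendix

## A Normalized Dynamics

Write $\beta=\beta_1$, $\delta=2^{-b}$ and $\eta=M\alpha/\sqrt\gamma$. Let $\mathbb E_t$ denote expectation given the run up to time $t$.

### A.1 Localization

We may assume that

$$\|H^{-1/2}\nabla^2F(x)H^{-1/2}-I\|\le\tfrac1{10}\quad\text{for all }x. \tag{2}$$

To arrange this, take the difference between $F$ and its second-order Taylor polynomial at $x^*$. Multiply it by a smooth cutoff that equals one on the ball of radius $c/M$ around $x^*$ and vanishes outside twice that radius. The modified loss satisfies (2) and has a $CM$-Lipschitz Hessian.

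By (1), coordinatewise,

$$|m_t|/\sqrt{v_t}\le(\beta/\sqrt{\beta_2})\,|m_{t-1}|/\sqrt{v_{t-1}}+\gamma^{-1/2}.$$

So every step has length $O(\alpha/\sqrt\gamma)$. Each theorem concerns the run only up to the first time its excess loss passes a level that is $O(\alpha^2/\gamma)$. Up to and including that time, $|x_t-x^*|\le C\alpha/\sqrt\gamma$. By assumption (ii), the run is then inside the ball where the two losses agree.

### A.2 Change of variables

Define

$$a_t=\frac{(-1)^t}{\bar\alpha}H^{-1/2}g_t,\qquad y_t=\frac{(-1)^t}{\bar\alpha}\frac{1+\beta}{1-\beta}H^{-1/2}m_t,\qquad e_t=y_t-a_t,\qquad z_t=(y_t,e_t),$$

$$w_t=v_t/\bar\alpha^2,\qquad P_t=\operatorname{diag}\sqrt{w_t},\qquad K_t=H^{1/2}P_t^{-1}H^{1/2}-I .$$

Then $r_t=\lambda_{\max}(K_t)$. Let $x_t^+=x_t-\alpha m_t/\sqrt{v_t}$, and let $\xi_t=x_{t+1}-x_t^+$ be the rounding error. Put

$$\chi_t=\tfrac{(-1)^{t+1}}{\bar\alpha}H^{-1/2}\big[\nabla F(x_t^+)-g_t-H(x_t^+-x_t)\big],\qquad \zeta_t=\tfrac{(-1)^{t+1}}{\bar\alpha}H^{-1/2}\big[g_{t+1}-\nabla F(x_t^+)\big].$$

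Substituting into (1) gives

$$a_{t+1}=-a_t+2(I+K_t)y_t+\chi_t+\zeta_t,\qquad y_{t+1}=-\beta y_t+(1+\beta)a_{t+1}, \tag{3}$$

and $w_{t+1}=(1-\gamma)w_t+\gamma(H^{1/2}a_{t+1})^2$. With $f_t=2K_ty_t+\chi_t+\zeta_t$, equation (3) becomes

$$y_{t+1}=y_t+(1+\beta)(e_t+f_t),\qquad e_{t+1}=\beta(e_t+f_t). \tag{4}$$

Equivalently, $z_{t+1}=A(K_t)z_t+J(\chi_t+\zeta_t)$, where

$$A(K)=\begin{pmatrix}I+2(1+\beta)K&(1+\beta)I\\2\beta K&\beta I\end{pmatrix},\qquad Jf=\big((1+\beta)f,\ \beta f\big).$$

By (2), $F(x_t)-F^*\asymp|x_t-x^*|^2\asymp\alpha^2|a_t|^2$. Also $|\zeta_t|\le C\delta$ and $|\chi_t|\le\frac15|(I+K_t)y_t|$. Taylor's theorem gives

$$a_t=\tfrac{(-1)^t}{\bar\alpha}H^{1/2}(x_t-x^*)+O(\sqrt\gamma|a_t|^2),\qquad F(x_t)-F^*=\tfrac{\bar\alpha^2}2\big(|a_t|^2+O(\sqrt\gamma|a_t|^3)\big). \tag{5}$$

Since $\nabla F$ is a diffeomorphism, $\chi_t$ is a $C^1$ function of $(z_t,w_t)$ for each parity of $t$. For $w_t$ in a fixed compact subset of $(0,\infty)^d$, the Lipschitz bound on the Hessian gives

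$$|\chi_t|\le C\eta\sqrt\gamma|z_t|^2,\qquad\|\partial_z\chi_t\|\le C\sqrt\gamma|z_t|,\qquad\|\partial_w\chi_t\|\le C\sqrt\gamma|z_t|^2. \tag{6}$$

For unbiased rounding it also gives

$$\zeta_t=\tfrac{(-1)^{t+1}}{\bar\alpha}\big(I+O(\sqrt\gamma(|z_t|+\delta))\big)H^{1/2}\xi_t,\qquad|\mathbb E_t\zeta_t|\le C\sqrt\gamma\,\delta^2. \tag{7}$$

### A.3 The frozen system

For a scalar $\kappa>-1$, the characteristic polynomial of $A(\kappa)$ is

$$\lambda^2-(1+\beta)(1+2\kappa)\lambda+\beta .$$

Both roots lie in the open unit disc when $\kappa<0$. Fix $\kappa_0>0$ such that for $\kappa\ge-2\kappa_0$ the roots are real, with the larger one $\lambda(\kappa)>\sqrt\beta$. The other root is then in $(0,\sqrt\beta)$. We have $\lambda(0)=1$ and $\lambda'\ge2$.

Let $z^+$ and $z^-$ be the coordinates in a smooth eigenbasis, with $z^+$ belonging to $\lambda(\kappa)$. We call the corresponding eigenvector *leading*. Its $e$-component is $O(|\kappa|)$. At $\kappa=0$, $z^+$ is proportional to $(1-\beta)y+(1+\beta)e$. Hence $|(Jf)^+|\asymp|f|$ for $\kappa$ near zero.

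**Lemma 1.** *(a) There are inner-product norms $|\cdot|_\kappa$ on $\mathbb R^2$, locally Lipschitz in $\kappa>-1$, such that $|z|_\kappa^2=(z^+)^2+(z^-)^2$ for $\kappa\ge-\kappa_0$, and $A(\kappa)$ is a strict contraction for $\kappa<0$.*

*(b) Let $K$ be symmetric with spectrum in a fixed compact subset of $(-1,0]$. If $z_{j+1}=A(K)z_j+\varphi_j$, then*

$$\sum_{j=s}^t\big(|e_j|^2+|Ky_j|^2\big)\le C\Big(|z_s|^2+\sum_{j=s}^{t-1}|\varphi_j|^2\Big).$$

*Proof.* (a) For $\kappa\le-2\kappa_0$ use the quadratic form $\sum_{k\ge0}|A(\kappa)^kz|^2$. On $[-2\kappa_0,-\kappa_0]$, interpolate linearly between this form and $(z^+)^2+(z^-)^2$. The map $A(\kappa)$ strictly decreases both.

(b) Diagonalize $K$, and let $\Pi(y,e)=(\kappa y,e)$. By Young's convolution inequality it suffices to show $\sum_k\|\Pi A(\kappa)^k\|\le C$. For $\kappa\le-\kappa_0$ this follows from (a). For $\kappa\in[-\kappa_0,0]$, we have $\|\Pi A(\kappa)^k\|\le C|\kappa|(1-2|\kappa|)^k+C\beta^{k/2}$. ∎

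For symmetric $K$, define $|z|_K^2$ by summing these squared norms over an orthonormal eigenbasis of $K$. We call the resulting two-dimensional components of $z$ its *modes*. When the spectrum stays in a compact subset of $(-1,\infty)$, this norm is uniformly equivalent to the Euclidean norm.

## B Proof of Theorem 1

Let $P^*$ attain $\mathrm{SDP}(H)$. Its entries satisfy $P_i^*\ge H_{ii}>0$. Define

$$\Phi(w)=\sum_i\Big(2\sqrt{w_i}-2P_i^*-P_i^*\log\frac{w_i}{(P_i^*)^2}\Big).$$

This function has compact sublevel sets in $(0,\infty)^d$. On compact sets, $\Phi(w_t)\asymp\|P_t-P^*\|^2$. Let $\mathcal W=\{\Phi\le1+\max_{\mathcal K}\Phi(w_0)\}$, and let $\mathcal W'$ be a compact neighbourhood of $\mathcal W$. Put

$$B=C_0B_0,\qquad\rho=\sqrt{\gamma B},\qquad n=\lceil\rho/\gamma\rceil .$$

The large constant $C_0$ is fixed in B.3, and the constants of Lemmas 2 and 3 do not depend on it. The hypothesis $\gamma B_0\le c$ then makes $\rho$ as small as needed. We use repeatedly that

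$$\gamma n\asymp\rho,\qquad \rho n\asymp B,\qquad \delta\le\sqrt\gamma\le\rho.$$

Call a time $s$ *calm* if $w_s\in\mathcal W$, $r_s\le\rho$ and $|z_s|^2\le B$. Time zero is calm.

### B.1 The window after a calm time

**Lemma 2.** *If $s$ is calm, then for every realization of the rounding errors, with $t$ ranging over $[s,s+2n]$,*

$$\max_t|z_t|^2\le CB,\qquad\sum_t|z_t|^2\le Cn,\qquad\sum_t\big(|e_t|^2+|K_ty_t|^2\big)\le CB .$$

*In particular, throughout the window, $|w_t-w_s|\le C\rho$, $w_t\in\mathcal W'$, $|\chi_t|\le C\rho|z_t|$ and $r_t\le C_1\rho$ for a constant $C_1$.*

*Proof.* Suppose inductively that $|z_j|^2\le\Lambda B$ for $s\le j\le t$ and that $\sum_{j=s}^t|z_j|^2\le\Lambda n$. The constants below do not depend on $\Lambda\ge1$, provided $\eta\le1/\Lambda$ and $\rho\le c\Lambda^{-3}$. All sums run over $j\in[s,t]$.

The hypothesis gives $|w_j-w_s|\le C\Lambda\rho$, so $w_j\in\mathcal W'$. By (6), $|\chi_j|\le C\rho|z_j|$. Apply Lemma 1(b) with $K=K_s-\rho I$. The forcing satisfies $|\varphi_j|\le C\Lambda\rho|z_j|+C\rho$, so $\sum|\varphi_j|^2\le C\Lambda^3\rho^2n\le CB$. Therefore

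$$\sum\big(|e_j|^2+|K_jy_j|^2+|f_j|^2\big)\le CB. \tag{8}$$

By (4), the vector $\sigma_j=(1-\beta)y_j+(1+\beta)e_j$ satisfies $\sigma_{j+1}=\sigma_j+(1+\beta)f_j$. Put $\Sigma=\sum|y_j|^2$. Expanding the squares and using (8),

$$|\sigma_{t+1}|^2\le CB+C\rho\Sigma+4(1-\beta^2)\sum y_j^\top K_jy_j . \tag{9}$$

The last sum contains the damping supplied by the second moment. Let $u_j=H^{1/2}y_j$ and $G_{j,i}=\sum_{k=s}^ju_{k,i}^2$. Since $a_k=y_k-e_k$, the recursion for $w$ and (8) give

$$w_{j,i}-w_{s,i}\ge\tfrac\gamma2G_{j,i}-C\rho .$$

It follows that

$$y_j^\top K_jy_j=y_j^\top K_sy_j+\sum_iu_{j,i}^2\big(w_{j,i}^{-1/2}-w_{s,i}^{-1/2}\big)\le C\rho|y_j|^2-c\gamma\sum_iu_{j,i}^2G_{j,i}.$$

Now $\sum_ju_{j,i}^2G_{j,i}\ge G_{t,i}^2/2$ and $\sum_iG_{t,i}^2\ge c\Sigma^2$. So (9) becomes

$$|\sigma_{t+1}|^2+c\gamma\Sigma^2\le CB+C\rho\Sigma .$$

As $\rho^2=\gamma B$, this forces $\Sigma\le Cn$ and $|\sigma_{t+1}|^2\le CB$. Also $|e_{t+1}|^2\le CB$ by (4) and (8). Hence $|z_{t+1}|^2\le CB$ and $\sum_{j=s}^{t+1}|z_j|^2\le Cn$. Taking $\Lambda$ larger than these constants closes the induction. ∎

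### B.2 An instability cannot stay hidden

**Lemma 3.** *There is a constant $\varepsilon>0$ with the following property. For $j,N\ge1$, let $\mathcal E_j$ be the event that $w_j\in\mathcal W'$, $\rho/4\le r_j\le C_1\rho$, and*

$$|z_t|\le\varepsilon\sqrt B\quad\text{and}\quad|w_{t-1}-w_j|\le\varepsilon\rho\qquad\text{for all }t\in[j,j+N].$$

*Under (T) or (S),*

$$\Pr(\mathcal E_j)\le\exp\Big(-c\,\frac{\rho N-Cb}{\log(1/\gamma)}\Big).$$

The comparison of two trajectories below adapts an idea of Jin et al. (2017). The indefinite quadratic form is Chetaev's classical device for proving instability.

*Proof under (T).* Condition on the run up to time $j$, and assume the conditions on $w_j$ and $r_j$. Use the state

$$X_t=(z_t,\omega_t),\qquad \omega_t=(w_{t-1}-w_j)/\sqrt\gamma .$$

The event requires $X_t$ to stay in the convex set $\Omega=\{|z|,|\omega|\le\varepsilon\sqrt B\}$. The dynamics have the form $X_{t+1}=\Psi_t(X_t)+(J\zeta_t,0)$, with

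$$\omega_{t+1}=(1-\gamma)\omega_t+\sqrt\gamma\big((H^{1/2}a_t)^2-w_j\big).$$

On $\Omega$ we have $\sqrt\gamma|z|\le\varepsilon\rho$ and $\|K_t-K_j\|\le C\varepsilon\rho$. Also $\gamma\le\varepsilon\rho$. Differentiating and using (6), we obtain on $\Omega$

$$\|D\Psi_t-\mathbf A\|\le C\varepsilon\rho,\qquad\mathbf A=\operatorname{diag}(A(K_j),I).$$

*Step 1: a quadratic form.* Let $\Gamma=\rho/(4d)$. At most $d-1$ eigenvalues of $K_j$ lie below $\rho/4$. So some interval $(\kappa^\circ,\kappa^\circ+\Gamma)\subset[0,\rho/4]$ contains none.

Use the norm $|X|^2=|z|_{K_j}^2+|\omega|^2$. Let $U\ne\{0\}$ be the span of the leading eigenvectors of the modes above this gap, and let $S=U^\perp$. Both are invariant under $\mathbf A$. On $U$, $\mathbf A$ expands by at least $\lambda(\kappa^\circ)+2\Gamma$. On $S$, its norm is at most $\lambda(\kappa^\circ)$. Set

$$q(X)=|X^U|^2-\mu|X^S|^2,\qquad\nu=(\lambda(\kappa^\circ)+\Gamma)^2\in[1+c\rho,\,1+C\rho].$$

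By (7) and the variance bound for $Q_{TR}$, the $U$-component of $J\zeta_t$ has conditional second moment at least $c\delta^2$. Fix the constant $\mu>0$ so small that $\mathbb E_tq(J\zeta_t)\ge c\delta^2$.

We have $q(\mathbf AZ)\ge\nu q(Z)+c\mu\rho|Z|^2$ for all $Z$. Hence, for small $\varepsilon$ and all $X,X'\in\Omega$,

$$q\big(\Psi_t(X)-\Psi_t(X')\big)\ge\nu\,q(X-X')+c\rho|X-X'|^2. \tag{10}$$

*Step 2: the states that can survive form a thin set.* Let $L=C\delta/\rho$. If $q(X-X')\ge L^2$, then $|X-X'|\ge L$, and the last term of (10) outweighs any perturbations of size $O(\delta)$. So $q$ grows by a factor of at least $\nu$ per step while both orbits stay in $\Omega$. Since $q\le CB$ there, one orbit leaves within $N_0=\lceil Cb/\rho\rceil$ steps.

Let $\mathcal A_t$ be the set of states at time $t$ that some sequence of perturbations, obeying the bound on $|\zeta|$, keeps in $\Omega$ through time $t+N_0$. We have shown that

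$$q(X-X')<L^2\quad\text{for all }X,X'\in\mathcal A_t .$$

*Step 3: independent continuations separate.* Run two conditionally independent continuations from a time $t\ge j$. Let $Z_i$ be their difference at time $i$, and put $q_i=q(Z_i)$. While both are in $\Omega$, (7) and (10) give

$$\mathbb E_iq_{i+1}\ge\nu q_i+c\rho|Z_i|^2+c\delta^2,\qquad|q_{i+1}-\mathbb E_iq_{i+1}|\le C\delta(|Z_i|+\delta). \tag{11}$$

Here the small mean of $\zeta_i$ contributes $O(\sqrt\gamma\delta^2|Z_i|+\gamma\delta^4)$, which is absorbed by the two positive terms.

By Hoeffding's lemma, for $0<\theta\le\theta_0:=c\rho/\delta^2$,

$$\mathbb E_ie^{-\theta q_{i+1}}\le\exp(-\theta\nu q_i-c\theta\delta^2).$$

Iterate this with $\theta=\theta_0\nu^{-1},\dots,\theta_0\nu^{-k}$, discarding the paths that leave $\Omega$. For $k\ge1/\rho$, the terms $c\theta\delta^2$ add up to at least a constant $c'>0$. By Markov's inequality,

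$$\Pr\nolimits_t\big(\text{no exit up to time }t+k,\ \ q_{t+k}<L^2\big)\le\exp\big(\theta_0\nu^{-k}L^2-\theta_0q_t-c'\big)\le e^{-c'/2}. \tag{12}$$

The last inequality holds for $k=\lceil C\log(1/\rho)/\rho\rceil$ whenever $q_t\ge-C\delta^2$. Here $q_t=0$.

By Step 2, both continuations stay in the sets $\mathcal A_i$ for $k$ steps with probability at most $e^{-c'/2}$. By independence, a single run does so with probability at most $e^{-c'/4}$. On $\mathcal E_j$, the run lies in $\mathcal A_i$ for all $i\in[j,j+N-N_0]$. Hence

$$\Pr(\mathcal E_j)\le\exp\big(-\tfrac{c'}4\lfloor(N-N_0)/k\rfloor\big).$$

This gives the claim, since $\log(1/\rho)\le\log(1/\gamma)\le Cb$.

*Proof under (S).* After conjugation by a diagonal sign matrix, $P_j^{-1}H$ is nonnegative and irreducible. By the Perron–Frobenius theorem, its top eigenvalue is simple, and its eigenvector $\psi$ has no zero entry. The top eigenvector of $K_j$ is $u=H^{1/2}\psi$, which we normalize. Then $H^{1/2}u=(1+r_j)P_j\psi$.

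By compactness of $\mathcal W'$, all entries of $H^{1/2}u$ have modulus at least $c$, and all other eigenvalues of $K_j$ are at most $-c$. Let $U$ be the line of the leading eigenvector of the top mode, and let $S$ be its $|\cdot|_{K_j}$-orthogonal complement in $z$-space. Then $A(K_j)$ has norm at most $1-c$ on $S$.

We now use one trajectory. Define $q$ as before, and put $Z_t=z_t$, $q_t=q(z_t)$ and $\nu=1+\rho/4$. The coordinates of $\xi_t$ are independent and centred, so (7) gives $\mathbb E_t(u^\top\zeta_t)^2\ge c\,\mathbb E_t|\zeta_t|^2$. For small $\mu$, therefore, $\mathbb E_tq(J\zeta_t)\ge c\,\mathbb E_t|\zeta_t|^2$.

On $\Omega$ we have $z_{t+1}=A(K_j)z_t+O(\varepsilon\rho|z_t|)+J\zeta_t$. For small $\varepsilon$ it follows that

$$\mathbb E_tq_{t+1}\ge\nu q_t+c\big(\rho|z_t|^2+|z_t^S|^2+\mathbb E_t|\zeta_t|^2\big)-C\sqrt\gamma\,\delta^4 . \tag{13}$$

Both $x_t$ and $x_{t+1}$ are grid points. So (G) gives $|x_t+x_{t+1}-2x^*|\ge2c_0\Delta$, and (5) yields

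$$|a_{t+1}-a_t|\ge c\delta-C\rho(|z_t|+\delta).$$

On the other hand, $a_{t+1}-a_t=2e_t+f_t$. On the line $U$, both $e$ and $K_jy$ are $O(\rho|z|)$. Hence

$$|a_{t+1}-a_t|\le C\big(|z_t^S|+\rho|z_t|+|\zeta_t|\big).$$

Comparing the two bounds shows that the bracket in (13) is at least $c\delta^2$. Thus (11) holds, and so does (12).

The strict contraction on $S$ also gives the pathwise bound $q_{t+1}\ge(1-c)q_t-C\delta^2$. On $\mathcal E_j$ we therefore have $q_t\ge-C\delta^2$ for $t\ge j+N_0$. As in Step 2, we have $q_t<L^2$ for $t\le j+N-N_0$. Applying (12) to consecutive blocks of $k$ steps between these two times completes the proof. ∎

### B.3 Calm times recur

Let $s$ be calm, and suppose that $r_t>\rho$ for some $t\in[s+n,s+2n]$. We show that one of the events $\mathcal E_j$ occurs.

For $j\le t$ we have $w_t\ge(1-\gamma)^{t-j}w_j$, so $1+r_j\ge(1-\gamma)^{(t-j)/2}(1+r_t)$. Hence $\rho/4\le r_j\le C_1\rho$ throughout $[t-n,t]$.

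Let $N=\lfloor\varepsilon'n\rfloor$ for a small constant $\varepsilon'$. By Lemma 2 and the pigeonhole principle, some block $[j-N,j+N]\subset[t-n,t]$ satisfies $\sum|z_i|^2\le C\varepsilon'n$. Across this block, $w$ changes by at most $C\varepsilon'\rho\le\varepsilon\rho$.

Throughout the window, $|z_{i+1}|_{K_s}\le(1+C\rho)|z_i|_{K_s}+C\rho$. So $|z_i|\le C(|z_{i'}|+1)$ whenever $i-1/\rho\le i'\le i$. For large $C_0$ we have $N\ge1/\rho$. Averaging over $i'$ gives, for $i\in[j,j+N]$,

$$|z_i|^2\le C+C\rho\varepsilon'n\le C+C\varepsilon'B\le\varepsilon^2B .$$

Thus $\mathcal E_j$ occurs.

Since $\rho N\ge c\varepsilon'B$, we can fix $C_0$ so that Lemma 3 gives $\Pr(\mathcal E_j)\le p/(3T)$. Also $2n\le2T$. With probability at least $1-p$, no $\mathcal E_j$ with $j\le T+2n$ occurs. We work on this event.

For calm $s\le T$, we then have $r_t\le\rho$ on $[s+n,s+2n]$. By Lemma 2, some $s'$ in this interval has $|z_{s'}|^2\le C\le B$. To show that $s'$ is calm, it remains to check that $w_{s'}\in\mathcal W$.

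Let $h_t=H^{1/2}a_t$. Inside the window, for any fixed smooth function $\phi$,

$$\phi(w_t)-\phi(w_{t-1})=\gamma\,\nabla\phi(w_t)^\top(h_t^2-w_t)+O\big(\gamma\rho^2(1+|z_t|^2)\big). \tag{14}$$

Take $\phi=\Phi$. Since $P^*\succeq H$,

$$\nabla\Phi(w_t)^\top h_t^2=h_t^\top P_t^{-1}(P_t-P^*)P_t^{-1}h_t\le h_t^\top P_t^{-1}(P_t-H)P_t^{-1}h_t=-a_t^\top(I+K_t)K_ta_t .$$

Lemma 2 and the Cauchy–Schwarz inequality give, over the window,

$$\sum_t|a_t|\,|K_ta_t|\le C\sqrt{nB}\le Cn\sqrt\rho. \tag{15}$$

Next, $\nabla\Phi(w_t)^\top w_t=\operatorname{tr}(P_t-P^*)$. By semidefinite duality, there is $Y\succeq0$ with unit diagonal and $(P^*-H)Y=0$. Since $r_t\le C_1\rho$, the matrix $V=P_t-H+C\rho I$ is positive semidefinite. Hence

$$\|VY\|_F^2\le\|V\|\,\|Y\|\operatorname{tr}(VY).$$

But $VY=(P_t-P^*+C\rho I)Y$ has diagonal entries $P_{t,i}-P_i^*+C\rho$. It follows that

$$\operatorname{tr}(P_t-P^*)\ge c\,\Phi(w_t)-C\rho .$$

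Sum (14) over $s<t\le s'$, and use $|\Phi(w_t)-\Phi(w_s)|\le C\rho$. We obtain

$$\Phi(w_{s'})\le(1-c\rho)\,\Phi(w_s)+C\rho^{3/2}. \tag{16}$$

The right side is at most $\max\{\Phi(w_s),1\}$, so $s'$ is calm.

### B.4 Completing the proof

By induction, the windows of successive calm times cover $[0,T]$. Lemma 2 gives the first two claims of the theorem.

By (16), $\|P_t-P^*\|\le Ce^{-c\gamma t}+C\rho^{1/4}$ for $t\le T$. Apply (14) to $\phi(w)=2\sum_i\sqrt{w_i}$. Its main term is $\gamma(|a_t|^2+a_t^\top K_ta_t-\operatorname{tr}P_t)$. Summing over $t\le T$ and using (15),

$$\frac1T\sum_{t=1}^T|a_t|^2=\frac1T\sum_{t=1}^T\operatorname{tr}P_t+O\Big(\sqrt\rho+\frac1{\gamma T}\Big)=\operatorname{tr}P^*+O\Big(\rho^{1/4}+\frac1{\gamma T}\Big).$$

The formula for the average loss follows from (5). ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

Let $\ell=\min\{b,1/\gamma\}$. By (3), $|z_t|\le C+C\max_{j\le t}|a_j|$. So it suffices to find a time, within the stated horizon, at which $|z_t|^2\ge c\ell$.

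**Initial convergence.** Since $r_0\le-c$, $A(K_0)$ is a uniform contraction in $|\cdot|_{K_0}$. Induction gives

$$|z_t|\le C(e^{-ct}+\delta),\qquad|w_t-w_0|\le C\gamma t,\qquad r_t\le-c$$

up to a time $t_1=\lfloor c/\gamma\rfloor$. Put $\theta=e^{-c_2\ell}$, with a constant $c_2\le1$ so small that $|z_{t_1}|+\delta\le\theta^2$. The hypotheses on $b$ and $\gamma$ ensure that $\theta\le\gamma^4$.

Fix a large constant $R\ge8/\beta$. Choose $w_*>0$ such that $\|w_t\|_\infty\le2w_*$ implies $K_t\succeq RI$. By (3),

$$y_{t+1}=(1+\beta)\big[(I+2K_t)y_t+\chi_t+\zeta_t\big]-\beta y_{t-1}.$$

So whenever $\|w_t\|_\infty\le2w_*$,

$$|y_{t+1}|\ge R|y_t|-|y_{t-1}|-C_2\delta, \tag{17}$$

where $C_2$ does not depend on $R$.

For $t\ge t_1$, let $\bar w_t=(1-\gamma)^{t-t_1}w_{t_1}$. The corresponding matrices are given by $I+\bar K_t=(1-\gamma)^{-(t-t_1)/2}(I+K_{t_1})$, so they share an eigenbasis. We have

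$$|w_t-\bar w_t|\le CW_t,\qquad W_t:=\gamma\sum_{j=t_1}^t|z_j|^2 .$$

Let $t_2\le C/\gamma$ be the first time with $\|\bar w_{t_2}\|_\infty\le w_*/2$. Let $\tau$ be the first time $t\ge t_1$ with $|z_t|\ge\theta$.

**Case 1: $\tau\le t_2$.** For $t_1\le t<\tau$ we have $z_{t+1}=A(\bar K_t)z_t+O(\theta^2)$. In particular, $|z_\tau|\le C\theta$.

Set $\rho=c_3\sqrt{\gamma\ell}$ for a small constant $c_3$, and $\Gamma=\rho/(d+1)$. Choose an interval $(\kappa^\circ,\kappa^\circ+\Gamma)\subset[\rho,2\rho]$ that contains no eigenvalue of $\bar K_\tau$. Call the modes above it *fast* and the others *slow*.

Before $\tau$, the eigenvalue of a slow mode is at most $2\rho$, and it is positive for at most $4\rho/\gamma$ steps. Passing from one norm of Lemma 1 to the next costs a factor $1+C\gamma$. So all propagators of a slow mode within $[t_1,\tau]$ are bounded by

$$Ce^{C\rho^2/\gamma}\le C\theta^{-1/2},$$

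provided $c_3$ is small. The slow modes of $z_\tau$ are thus at most $C\theta^{3/2}/\gamma\le C\gamma\theta$.

Since $|z_\tau|\ge\theta$, a fast mode exists. As $r_{t_1}\le-c$, this implies $\tau-t_1\ge c/\gamma$. During the last $c/\gamma$ steps before $\tau$, each fast mode has eigenvalue at least $-\kappa_0$ and satisfies $|z_{t+1}^-|\le\sqrt\beta\,|z_t^-|+C\gamma\theta$. So $|z^-_\tau|\le C\gamma\theta$.

In the norm $|\cdot|_{\bar K_t}$, let $U_t$ be the size of the leading coordinates of the fast modes of $z_t$, and $S_t$ the size of the rest. We have shown that $U_\tau\ge c\theta$ and $S_\tau\le U_\tau$.

Put $t_3=\tau+\lceil4\ell/\rho\rceil\le C/\gamma$. Suppose for contradiction that $|z_t|^2\le c_*\ell$ on $[\tau,t_3]$, where the constant $c_*$ is chosen last. After time $\tau$ the spectral gap moves up and widens. Let $\lambda_t\ge1+2\rho$ be the value of $\lambda$ at its lower end.

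Let $\varepsilon$ be a small constant, and suppose that $W_t\le\varepsilon\rho$, $S_t\le U_t$ and $U_t\ge U_\tau$. There are four sources of error in the next step: $K_t-\bar K_t$, the term $\chi_t$, the term $\zeta_t$, and the change of coordinates. For small $c_*$ and $\gamma$, each contributes $O(\varepsilon\rho U_t)$. Therefore

$$U_{t+1}\ge(\lambda_t+2\Gamma-C\varepsilon\rho)\,U_t,\qquad S_{t+1}\le(\lambda_t+C\varepsilon\rho)\,U_t .$$

For small $\varepsilon$, this gives $S_{t+1}\le U_{t+1}$ and $U_{t+1}\ge(1+\rho)U_t$.

Such growth cannot continue up to $t_3$, since it would give $U_{t_3}\ge ce^{\ell}$. So there is a first time $t\le t_3$ with $W_t>\varepsilon\rho$. Summing the geometric series,

$$\varepsilon\rho<W_t\le C\theta^2+C\gamma|z_t|^2/\rho .$$

Hence $|z_t|^2\ge c\rho^2/\gamma\ge c\ell$, with $c$ independent of $c_*$. For small $c_*$ this is the desired contradiction.

**Case 2: $\tau>t_2$.** Call a time $t\ge t_2$ *critical* if

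$$R|y_t|>4\max\{|y_{t-1}|,\,C_2\delta\}.$$

If $t$ is critical and $\|w_t\|_\infty\le2w_*$, then (17) gives $|y_{t+1}|\ge4|y_t|$, and $t+1$ is critical too.

Suppose that a first critical time $t$ exists. For $t_1\le j<t$ we have $|y_j|\le\theta$ and $|a_j|\le C\theta$, so $\|w_{t-1}\|_\infty\le w_*$. From time $t$ on, $|y_j|$ at least quadruples at each step, until the first time $t'\ge t$ with $\|w_{t'}\|_\infty>2w_*$. At that time,

$$w_*\le C\gamma\sum_{j=t}^{t'}|a_j|^2\le C\gamma\big(|y_{t'}|^2+\theta^2\big).$$

Thus $|y_{t'}|^2\ge c/\gamma$. For finite $b$ we have $|y_t|\ge c\delta$, so this level is reached within $Cb$ steps of $t$.

It remains to show that a critical time exists. At every noncritical time,

$$|y_t|\le\tfrac4R\max\{|y_{t-1}|,\,C_2\delta\}.$$

For part (a), suppose that no time in $[t_2,t_2+Cb]$ is critical. Then $|y_t|\le4C_2\delta/R$ at two consecutive times. By (3), this gives $|x_t-x^*|\le C\Delta/R$, with $C$ independent of $R$. For large $R$ this contradicts (G).

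For part (b), the absence of a critical time implies that $(x_t-x^*,m_t)=O(\beta^t)$ and that $v_t$ is bounded. For an integer $k$, let $E_k$ be the set of starts with $|(x_t-x^*,m_t)|\le k\beta^t$ and $|v_t|\le k$ for all $t$.

The exact map (1) is a shear in $x$ followed by a triangular map in $(m,v)$. It is therefore injective, with Jacobian determinant $(\beta\beta_2)^d$. Comparing volumes after $t$ steps,

$$(\beta\beta_2)^{dt}\operatorname{vol}(E_k)\le Ck^{3d}\beta^{2dt}.$$

Since $\beta<\beta_2$, letting $t\to\infty$ shows that every $E_k$ is a null set. ∎

### C.2 Proof of Theorem 3

We use the notation of C.1, choosing $R$ first and $c_1$ afterwards. Let $t$ be the first time with $x_t\ne x_0$. For $j<t$ we have $m_j=g_0$ and $|z_j|\le Cc_1\delta$.

For such $j$ with $j\le t_2$, the proposed step has length at most $C(R)c_1\Delta<\Delta/2$, so it is rounded away. Hence $t>t_2$, and we are in Case 2.

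Some coordinate satisfies $|g_{0,i}|\ge cc_1\Delta$, while $v_{j,i}\le\beta_2^jv_{0,i}+g_{0,i}^2$ for $j<t$. The proposed step in this coordinate exceeds $\Delta/2$ after at most $C/\gamma$ iterations. So $t\le C/\gamma$.

At time $t$ we have $|x_t-x^*|\ge\Delta/2$. By (3), $|y_t|\ge c\delta$, with $c$ independent of $R$ and of small $c_1$. For large $R$, the time $t$ is therefore critical. Case 2 then gives an excess loss of at least $c\alpha^2/\gamma$ within $Cb$ further steps. ∎

### C.3 Proof of Corollary 2

Until it reaches the plateau, the run coincides with the run on the quadratic, for which $M=0$. The stated range of $\alpha$ is nonempty only if $\gamma\log(1/\gamma)\log T\le c$. So Theorem 1 applies with $p=1/T$. It bounds the loss by $C\alpha^2\log(1/\gamma)\log T<D$ and its average by $O(\alpha^2)$.

The exact run starts inside the basin. By Theorem 2(b), from almost every stable start it reaches the plateau at some first time. While the gradient is zero, each step is $\beta_1/\sqrt{\beta_2}$ times the previous one. The iterates therefore continue along the ray on which they left the basin. The basin is convex, so they never return. ∎
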